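# Sparse Submodular Function Minimization in Parallel, with Nearly Linear Queries and No Promise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an arbitrary real-valued submodular function on $n$ elements. We give a deterministic, strongly polynomial algorithm that finds a set $X$ with $f(X)\le f(S)$ for every $S$ of size at most $k$. It makes $O(nk^9\log^2 n)$ evaluation queries in $O(k^7\log n)$ parallel rounds. If $f$ has a $k$-sparse minimizer, then $X$ is an exact minimizer, and $\widetilde O(nk^8)$ queries in $\widetilde O(k^6)$ rounds suffice.

Graur, Jiang and Sidford obtained low depth and nearly linear query complexity with separate algorithms, both assuming a sparse minimizer. The first is approximate and makes quadratically many queries. The second is randomized and sequential. They asked whether exact minimization is possible in low depth, and whether one deterministic algorithm can meet both bounds. We answer both questions in the oracle model and remove the sparsity assumption. Our algorithm works on all numerical scales at once, and it turns an incorrect precedence constraint at the relevant scale into a set that beats every sparse set.

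## 1 Introduction

A function $f:2^V\to\mathbb R$ on an $n$-element ground set is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq V.$$
In submodular function minimization (SFM), we access $f$ through an evaluation oracle and seek a set of least value. Two basic costs are the number of queries and the *depth*, which is the number of rounds of simultaneous queries.

For exact SFM, $O(n^2\log n)$ queries suffice [EN26]. Any algorithm with polynomially many queries needs depth $\Omega(n/\log n)$ [CGJS22].

Graur, Jiang and Sidford [GJS23] showed that either cost drops sharply if $f$ is promised to have a minimizer of size at most $k$. Write $|f|=\max_S|f(S)|$. Their parallel algorithm reaches additive error $\epsilon$ in depth $\widetilde O(k^7\log(|f|/\epsilon))$, with a number of queries quadratic in $n$. Their sequential algorithm is randomized and finds an exact minimizer with $\widetilde O(nk^{13})$ queries. They left two questions open [GJS23, Sections 1.2 and 2.3]:

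1. Can a strongly polynomial algorithm have depth $\mathrm{poly}(k,\log n)$?
2. Can a deterministic algorithm have low depth and nearly linear work together, in the weakly or strongly polynomial regime?

We add a third. An algorithm usually cannot tell whether the promise holds, so we would like a guarantee for every input:

> *Can one compete with all $k$-sparse sets of an arbitrary submodular function, exactly, in low depth and with nearly linearly many queries?*

### 1.1 Challenges and Additional Motivations

**Many scales.** Strongly polynomial SFM algorithms typically learn *arcs*, constraints of the form "a solution containing $p$ contains $q$". They start with the largest marginal values and move downward. A function can have $\Omega(n)$ widely separated scales, almost all irrelevant to the sparse solution. Treating them in order is too slow. Treating them together is unsafe, since a deduction at a small scale can be invalidated by an unresolved element at a large one.

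**Truncation.** Deterministic first-order methods converge quickly here because very negative subgradient entries can be truncated. Nearly linear query complexity requires sharing one dual certificate among all elements, through the move-to-front operation. The apparent conflict between these two tools led [GJS23] to use randomization.

**Local search.** Without a promise, a sparse algorithm can be applied around any set $A$. This gives a way to improve $A$ or to rule out all improvements within Hamming distance $k$, without enumerating $n^{\Theta(k)}$ neighbors.

### 1.2 Our Results

**Theorem 1.1 (Competing with sparse sets).** *There is a deterministic, strongly polynomial algorithm that, given $k$ and any submodular $f:2^V\to\mathbb R$, outputs $X\subseteq V$ with*
$$f(X)\le \min_{|S|\le k}f(S).$$
*It has depth $O(k^7\log n)$ and makes $O(nk^9\log^2 n)$ queries.*

**Theorem 1.2 (Exact $k$-sparse SFM).** *If $f$ has a minimizer of size at most $k$, the same algorithm finds an exact minimizer in depth $O(k^6\log(2k)\log n)$ with $O(nk^8\log(2k)\log^2 n)$ queries.*

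Theorem 1.2 answers both questions of [GJS23], with work counted in queries. It improves the oracle bounds of all three of their main theorems at once.

| Algorithm | Depth | Queries | Exact | Deterministic | Needs promise |
|---|---|---|---|---|---|
| [GJS23] | $\widetilde O(k^7\log M)$ | $\widetilde O(n^2k^7\log M)$ | no | yes | yes |
| [GJS23] | sequential | $\widetilde O(nk^{12}\log M)$ | no | no | yes |
| [GJS23] | sequential | $\widetilde O(nk^{13})$ | yes | no | yes |
| Theorem 1.2 | $\widetilde O(k^6)$ | $\widetilde O(nk^8)$ | yes | yes | yes |
| Theorem 1.1 | $\widetilde O(k^7)$ | $\widetilde O(nk^9)$ | yes | yes | no |

*Table 1. Here $M=|f|/\epsilon$, and $\widetilde O$ hides powers of $\log n$.*

**Corollary 1.3 (Arbitrary starting sets).** *Let $A\subseteq V$ be given.*

*(a) Within the bounds of Theorem 1.1, one can find $X$ with $f(X)\le\frac12(f(A)+f(S))$ for all $S$ with $|S\triangle A|\le k$. Thus either $X$ improves on $A$, or no set within distance $k$ does.*

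*(b) If some minimizer lies within distance $k$ of $A$ and $|f|$ is known, then $O(\log(2+|f|/\epsilon))$ applications of (a), with radius $5k$, give an $\epsilon$-approximate minimizer.*

The output in Theorem 1.1 must be allowed to have more than $k$ elements. Take the function $\min\{|S|,k\}-|S|$ and lower its value by one at a hidden set of size $k$. The result is a matroid rank function minus $|S|$, and finding its best $k$-sparse set takes $\Omega\big(\binom nk\big)$ queries.

The dependence of the query bounds on $n$ is optimal up to logarithms, even for $k=1$. The function $\mathbf 1[S\not\subseteq\{i\}]-|S|/(2n)$ has unique minimizer $\{i\}$, and only the query $\{i\}$ distinguishes it from $\mathbf 1[S\ne\emptyset]-|S|/(2n)$.

We do not settle the dependence on $k$. The natural targets are depth $\widetilde O(k)$ and $\widetilde O(nk)$ queries, and our exponents are well above them. As in [GJS23], the computation outside the oracle is polynomial rather than nearly linear.

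### 1.3 Related Work

**Sparse SFM.** Pseudo-polynomial algorithms appear in [CLSW17, ALS20]. The closest work is [GJS23], from which we take sparse dual certificates and subgradient truncation.

**Arcs and extensions.** Arc finding goes back to [IFF01] and is central to [LSW15, DVZ21, EN26]. We use their move-to-front operation, together with binary search along an ordering as in [GJS23, EN26]. Our extension from closed sets to all sets is a variant of those in [DVZ21, GJS23]. Shifting the function by the best known value is the sliding technique used in [DVZ21, EN26].

**Other tools.** Our weight update is the multiplicative rule of [CMS07], applied to each coordinate separately. Size penalties are used to localize directed cuts in [Q25]. Local search that may leave the prescribed neighborhood is called *permissive* in [MS11].

### 1.4 Paper Organization

Section 2 outlines the method and Section 3 collects basic facts. Section 4 presents the algorithm. Sections 5 and 6 analyze its two subroutines, and Section 7 proves the main results.

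## 2 Our Approach

Fix a best $k$-sparse set $K$, of value $\kappa$. The algorithm succeeds as soon as it queries any set of value at most $\kappa$.

**Witnesses.** Each element $q$ remembers a small set $B_q\ni q$ of low value, called its witness. Witnesses are actual sets, so they stay meaningful whatever assumptions were made in finding them. The relevant scale is $W=\max_{q\in K}f(B_q)-\kappa$. We do not know $W$, so we try all plausible scales in parallel. Each element needs individual attention at only $O(k\log n)$ of them.

**Arcs from small instances.** At scale $U$, we minimize $f(S)+U|S|/k$ over $q\in S\subseteq B_q$ and draw arcs from $q$ to the solution. These arcs reduce the marginal values to $O(U)$. The set $K$ may violate them. If it does, closing $K$ under the arcs gains at least $U/k$ per added element. For $U\approx W$, this gain is large enough for a low-accuracy method to find a set of value at most $\kappa$. So we may assume that the arcs at this scale are correct.

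**Improving all witnesses from one certificate.** We grow a set from each element by moving the set to the front of the certificate's orderings and adding the element whose marginal drops most. Orderings in which an element of $K$ was truncated can mislead this rule. We show that their total influence is at most twice the certificate's error. One phase then halves $W$.

**Few phases.** If an element attains the maximum in $W$ at several well-separated scales, intersecting the corresponding small solutions produces a strictly increasing chain inside $K$. This limits the number of halvings to $O(k^2)$, whatever the numerical values are.

## 3 Preliminaries

Assume $n\ge2$ and $1\le k\le n$. For a vector $y$, write $y(S)=\sum_{q\in S}y_q$. We abbreviate $S\cup\{q\}$ to $S+q$.

### 3.1 Greedy Vectors and Move-to-Front

Let $F$ be submodular on a ground set $G$, with $F(\emptyset)=0$. For an ordering $\pi$ of $G$, let $\pi_{<q}$ be the set of elements before $q$. The *greedy vector* of $\pi$ is
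$$g_q=F(\pi_{<q}+q)-F(\pi_{<q}).$$
Submodularity gives $g(S)\le F(S)$ for all $S$, with equality on prefixes of $\pi$.

For $T\subseteq G$, the *displacement* caused by moving $T$ to the front is the vector $\Delta$ with $\Delta_q=0$ for $q\in T$ and
$$\Delta_q=g_q-\big[F(\pi_{<q}\cup T+q)-F(\pi_{<q}\cup T)\big]\qquad(q\notin T).$$

**Lemma 3.1.** *The displacement is nonnegative. For every prefix $P$,*
$$\Delta(P)=F(P)-g(P\cap T)-F(P\cup T)+F(T).\tag{1}$$
*In particular, $\Delta(G)=F(T)-g(T)$. If $T\subseteq X\subseteq G$, then $\Delta(G\setminus X)\le F(X)-g(X)$.*

*Proof.* Nonnegativity follows from submodularity, and (1) follows by telescoping. For $q\in X\setminus T$, replacing $\pi_{<q}$ by $\pi_{<q}\cap X$ can only increase the bracketed marginal. The new marginals sum to $F(X)-F(T)$. Hence $\Delta(X)\ge g(X\setminus T)-F(X)+F(T)$. Subtract this from $\Delta(G)$. ∎

### 3.2 Small Instances

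Orlin's deterministic, strongly polynomial algorithm [O09] minimizes a submodular function on $k$ elements with $O(k^5)$ queries. For $q\in E$, $|E|\le k$ and $\tau\ge0$, let $\mathrm{Min}(q,E,\tau)$ be the set it returns for
$$\min\{f(S)+\tau|S|:\ q\in S\subseteq E\}.$$

**Lemma 3.2.** *Let $R=\mathrm{Min}(q,E,\tau)$. For every $Y\subseteq V$ containing $q$,*
$$f(Y\cup R)\le f(Y)-\tau|R\setminus Y|.$$
*Moreover, $\mathrm{Min}(q,E,\tau')\subseteq R$ whenever $\tau'>\tau$.*

*Proof.* Optimality gives $f(R)-f(R\cap Y)\le-\tau|R\setminus Y|$, and submodularity gives the first claim. Now let $R'=\mathrm{Min}(q,E,\tau')$. By optimality of $R$ and the first claim for $R'$,
$$f(R)-\tau|R'\setminus R|\le f(R\cup R')\le f(R)-\tau'|R'\setminus R|.$$
So $R'\setminus R$ is empty. ∎

## 4 Our Framework

### 4.1 Witnesses

The *record* is the smallest value of $f$ queried so far. The algorithm begins by querying $f(\emptyset)$, and finally outputs a set attaining the record.

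Each element $q$ has a *witness* $B_q\ni q$ with $|B_q|\le k$, whose value $w_q=f(B_q)$ has been queried. To *offer* a set $E$ of size at most $k$ means the following: for every $q\in E$, compute $\mathrm{Min}(q,E,0)$, and make it the new $B_q$ if its value is less than $w_q$. Initially $B_q=\{q\}$, and we regard all singletons as offered.

Thus $w_r$ is the least value of a set that contains $r$ and lies inside an offered set. Every witness lies inside an offered set, so
$$r\in S\subseteq B_q\quad\Longrightarrow\quad f(S)\ge w_r.\tag{2}$$
In particular, $w_r\le w_q$ for $r\in B_q$, and no subset of a witness has value below the record.

### 4.2 Arcs and the Extension at One Scale

Fix a number $m$ with $m\le f(\emptyset)$ and $m\le w_q$ for all $q$, and a *scale* $U>0$. Everything defined in this subsection depends on $U$. Let
$$R_q=\mathrm{Min}(q,B_q,U/k),\qquad u_q=f(R_q)-m.$$
Comparing $R_q$ with $B_q$ and using (2) gives
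$$w_q\le f(R_q)\le w_q+U.\tag{3}$$

Draw an arc from $q$ to each element of $R_q$. Let $\mathrm{cl}(S)$ be the set of elements reachable from $S$, and call $S$ *closed* if $\mathrm{cl}(S)=S$. Applying Lemma 3.2 along a graph search from $S$ shows that
$$f(Y\cup\mathrm{cl}(S))\le f(Y)-\frac Uk\,|\mathrm{cl}(S)\setminus Y|\qquad\text{whenever }S\subseteq Y.\tag{4}$$

The ground set at this scale is
$$G=\{q:\ w_q-m\le U,\ |\mathrm{cl}(q)|<2k\}.$$
It is closed by (2). By (3), $0\le u_q\le2U$ for $q\in G$.

Put $f_m(S)=f(S)-m$ for $S\neq\emptyset$, and $f_m(\emptyset)=0$. This function is submodular because $m\le f(\emptyset)$. For $S\subseteq G$, let $S^\circ$ be the largest closed subset of $S$, and define
$$F(S)=f_m(S^\circ)+u(S\setminus S^\circ).$$

**Lemma 4.1 (Extension).** *The function $F$ is submodular, agrees with $f_m$ on closed sets, and satisfies $F(S)\le u(S)$. Evaluating $F(S)$ takes one query, after which the record is at most $m+F(S)$.*

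*Proof.* Let $Y\subseteq G$ be closed and $q\in G\setminus Y$. By (4), submodularity and $f_m(R_q\cap Y)\ge0$,
$$f_m(\mathrm{cl}(Y+q))\le f_m(Y\cup R_q)\le f_m(Y)+u_q.$$
Repeating this step gives $f_m(Y')\le f_m(Y)+u(Y'\setminus Y)$ for closed sets $Y\subseteq Y'\subseteq G$. Therefore
$$F(S)=u(S)+\min\{f_m(Y)-u(Y):\ Y\subseteq S\text{ closed}\}.$$
If $Y$ and $Y'$ attain the minimum for $S$ and $S'$, then $Y\cup Y'$ and $Y\cap Y'$ are feasible for $S\cup S'$ and $S\cap S'$. This proves submodularity. Taking $Y=\emptyset$ gives $F(S)\le u(S)$.

The remaining claims follow from the definition and $u\ge0$. For the last one when $S^\circ=\emptyset$, we use that the algorithm always takes $m$ to be an earlier record. ∎

Set $\epsilon_0=1/(1000k^2)$ and split $G$ into *light* and *heavy* elements:
$$L=\{q\in G:\ u_q\le\epsilon_0U/(4n)\},\qquad H=G\setminus L.$$

### 4.3 Meta Algorithm

The subroutines DualCertificate and Grow are given in Sections 5 and 6. Loops over elements and scales run in parallel.

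**Procedure Certify.**

1. For each $q$, query $f(\{r:w_r\le w_q\})$. Let $m$ be the resulting record. Keep $m$ fixed until the next call.
2. List the numbers $2^j(w_q-m)$ with $w_q>m$ and $0\le j\le\lceil\log_2(4n)\rceil$ in decreasing order. Keep the first, and keep each later one that is at most half of the last one kept. The kept numbers are the scales.
3. Compute $R_q$ for every element at every scale.
4. For each $q$ with $|\mathrm{cl}(q)|\ge2k$ at some scale, take the largest such scale and query $f(B_q\cup\mathrm{cl}(q))$.
5. At every scale, make the *fine run* DualCertificate$(2k,\epsilon_0)$ and the *coarse run* DualCertificate$(2k^2,1/(2k))$.

**One phase of the algorithm.**

1. Call Certify twice. The first call serves only to make the record accurate.
2. At each scale $U$ of the second call, run Grow$(p)$ for every $p\in G$ with $w_p-m>U/16$.
3. Offer all sets returned by Grow.

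Witnesses change only in the last step.

### 4.4 Targets and the Relevant Scale

For the analysis, fix a set $K$ minimizing $f$ among sets of size at most $k$, and let $\kappa=f(K)$. A phase is *unsuccessful* if the record at its end exceeds $\kappa$. In that case $K\ne\emptyset$.

For nonempty $X\subseteq K$, let $W(X)=\max_{q\in X}w_q-\kappa$. We call $X$ a *target* for a phase if, at its start,
$$f(X)-\kappa\le\frac{W(X)}{1000k},$$
and either $X=K$ or $K$ is a global minimizer. The set $K$ is always a target. Other targets are needed only for Theorem 1.2.

**Lemma 4.2 (Relevant scale).** *Let $X$ be a target for an unsuccessful phase, and let $W=W(X)$. Each call of Certify in this phase has a scale $U\in[W,4W)$ at which $X\subseteq G$ and $-U\le\kappa-m<0$.*

*Proof.* Let $p\in X$ attain $W$, and put $Z=\{r:w_r\le w_p\}$. Then $X\subseteq Z$, and $Z=\bigcup_{r\in Z}B_r$ by (2). Adding such a witness $B_r$ to any set $Y$ increases its value by at most $w_r-f(B_r\cap Y)\le w_p-m$. Step 1 queries $Z$, so
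$$m\le f(Z)\le f(X)+n(w_p-m).$$
Since $f(X)-\kappa\le W/2$, this gives $W\le4n(w_p-m)$. Also $w_p-m<W$, because $m>\kappa$. So Step 2 lists a number $c\in[W,2W)$. Some kept number $U$ lies in $[c,2c)$, and hence in $[W,4W)$. Moreover, $0<m-\kappa\le W\le U$.

Every $q\in X$ has $w_q-m\le U$. Suppose that $|\mathrm{cl}(q)|\ge2k$ at scale $U$. Then Step 4 uses a scale $U'\ge U$ for $q$, where $|\mathrm{cl}(q)\setminus B_q|\ge k$. By (4), it queries a set of value at most $w_q-U'\le\kappa$. This is impossible in an unsuccessful phase, so $X\subseteq G$. ∎

## 5 Dual Certificates

### 5.1 Multiplicative Weights with Truncation

**Procedure DualCertificate$(s,\epsilon)$.** Set
$$b=8sU,\qquad\eta=\frac{\epsilon}{32b},\qquad N=\left\lceil\frac{2048\,s\ln(3n)}{\epsilon^2}\right\rceil.$$
Fix an order on $L$, evaluate $F(L)$, and set $z_q=1/n$ for $q\in H$. For $t=1,\dots,N$:

1. Let $\pi_t$ list $L$ first and then $H$ in decreasing order of $z$. Let $g_t$ be its greedy vector for $F$. Compute the coordinates in $H$ with one round of $|H|$ queries.
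2. Define $h_{t,q}=\max\{g_{t,q},-b\}$ for $q\in H$, and $h_{t,q}=g_{t,q}$ for $q\in L$.
3. Update $z_q\leftarrow z_q(1-\eta h_{t,q})$ for $q\in H$.

The coordinates in $L$ are defined but not computed here. We say that $q$ is *truncated* at time $t$ if $h_{t,q}\ne g_{t,q}$. A bar denotes an average over $t$.

All coordinates of $h_t$ are at most $2U$. Hence, for $|S|\le s$,
$$h_t(S)\le\begin{cases}F(S)&\text{if no element of $S$ is truncated at time }t,\\-6sU&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 5.1.** *Let $\epsilon_0\le\epsilon\le1$, and let $\mu$ be the least value of $F$ evaluated in the run. If $\mu\ge-U$, then*
$$\bar h(S)\ge\mu-\epsilon U(|S|+1)\qquad\text{for every }S\subseteq G.$$

*Proof.* Let $a=F(L)-\mu$. Since $F(L)\le u(L)\le\epsilon U/4$, we have $0\le a\le2U$.

Consider $\Phi=\sum_{q\in H}\ln(1+z_q)$, which is initially at most $1$. In iteration $t$, put $x_q=z_q/(1+z_q)$. Each set $L\cup\{q\in H:x_q>\lambda\}$ is an evaluated prefix, so
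$$\sum_{q\in H}x_qh_{t,q}\ge\sum_{q\in H}x_qg_{t,q}=\int_0^1\big[F(L\cup\{q\in H:x_q>\lambda\})-F(L)\big]\,d\lambda\ge-a.$$
The update changes $\Phi$ by $\sum_q\ln(1-\eta x_qh_{t,q})\le\eta a$. So the final potential is at most $1+\eta Na$.

Let $S'=S\cap H$. The final potential is at least $\sum_{q\in S'}\ln z_q$. We use $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, and $h^2\le b(4U-h)$ for $h\in[-b,2U]$. With $\beta=\eta b=\epsilon/32$, comparing the two bounds on the potential gives
$$-(1-\beta)\,\bar h(S')\le a+4\beta U|S'|+\frac{1+|S'|\ln n}{\eta N}\le a+\frac{\epsilon U(|S'|+1)}4.$$
Since $1/(1-\beta)\le1+2\beta$ and $a\le2U$,
$$\bar h(S')\ge-a-\frac{\epsilon U}8-\frac{\epsilon U(|S|+1)}2.$$
For the light elements, $h_t(S\cap L)=F(L)-g_t(L\setminus S)\ge F(L)-\epsilon U/4$. Adding the two estimates proves the lemma. ∎

### 5.2 Incorrect Arcs Lead to Success

**Lemma 5.2.** *In the setting of Lemma 4.2, work at its scale $U$. Put $Y=\mathrm{cl}(X)$ and $\theta=3U/(1000k)$. Then:*

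1. *$Y\subseteq K$ and $-U\le F(Y)<U/16$.*
2. *In the fine run, $h_t(Y)\le F(Y)$ for all $t$, and $\bar h(S)\ge F(Y)-\theta$ for all $S\subseteq Y$.*
3. *After this call of Certify, the record is at most $\kappa+W/4$.*

*Proof.* The phase is unsuccessful, so Lemma 4.1 gives $\mu>\kappa-m\ge-U$ in both runs. Thus Lemma 5.1 applies to both.

We first show that $K$ is closed. If $K$ is a global minimizer, this follows from (4). Otherwise $X=K$. Suppose that $e=|Y\setminus K|\ge1$. Since $K\subseteq G$, we have $Y\subseteq G$ and $|Y|\le2k^2$. By (4),
$$F(Y)\le\kappa-m-eU/k.$$

Use the fine run if $e\le k$, and the coarse run if $e>k$. In either case $|Y|\le s$, and the right side above is at least $-6sU$. By (5), it therefore bounds every $h_t(Y)$. Lemma 5.1 now yields
$$\kappa-m-\epsilon U(k+e+1)<\bar h(Y)\le\kappa-m-eU/k,$$
so $e/k<\epsilon(k+e+1)$. This is false for $1\le e\le k$ with $\epsilon=\epsilon_0$. It is also false for $e>k$ with $\epsilon=1/(2k)$. Hence $K$ is closed, and $Y\subseteq K$.

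Because $|Y|\le k$, we have $f(Y)\ge\kappa$. By (4), $f(Y)\le f(X)\le\kappa+U/(1000k)$. Subtracting $m$ proves part 1.

The first claim of part 2 follows from (5) and $F(Y)\ge-U$. For $S\subseteq Y$, Lemma 5.1 gives
$$\bar h(S)\ge\kappa-m-2k\epsilon_0U\ge F(Y)-\theta.$$

Finally, in the fine run, $\mu\le\bar h(Y)+2k\epsilon_0U\le F(Y)+2k\epsilon_0U$. So the record is at most $m+\mu\le\kappa+\theta\le\kappa+W/4$. ∎

## 6 Improving the Witnesses

This section uses the orderings $\pi_1,\dots,\pi_N$ of the fine run at one scale.

### 6.1 Move-to-Front with a Truncated Certificate

Given $T\subseteq G$, define $\Delta_t=0$ if some element of $T$ is truncated at time $t$. Otherwise, let $\Delta_t$ be the displacement from moving $T$ to the front of $\pi_t$. We seek a large coordinate of $\bar\Delta$ without reading the whole vector.

**Procedure Next$(T)$.** For every $t$ with $\Delta_t(G)>0$ and every $j=1,\dots,4k$, find the shortest prefix $P$ of $\pi_t$ with
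$$\Delta_t(P)\ge\frac{j}{4k}\,\Delta_t(G).$$
Give its last element a credit of $\Delta_t(G)/(4kN)$. Return an element with the largest total credit, or nothing if no credit was given.

Only elements outside $T$ receive credit. For $|T|\le k$, the values $g_{t,q}$ with $q\in T$ take $O(k)$ queries per ordering. Each prefix is then found by binary search using (1). So Next makes $O(Nk\log n)$ queries in $O(\log n)$ rounds.

**Lemma 6.1.** *In the setting of Lemma 5.2, let $T\subseteq Y$ satisfy $F(T)\ge U/16$. Then Next$(T)$ returns an element of $Y\setminus T$.*

*Proof.* Define
$$d_t=F(Y)-h_t(Y),\qquad M_t=F(T)-h_t(T).$$
By Lemma 5.2, $d_t\ge0$ and $\bar d\le\theta$. We claim that, for every $t$,
$$\Delta_t(G\setminus Y)\le2d_t,\qquad\Delta_t(G)\ge M_t-2d_t.\tag{6}$$

If no element of $Y$ is truncated at time $t$, both inequalities follow from Lemma 3.1. Otherwise, (5) with $s=2k$ gives $h_t(Y)\le-12kU$, so $d_t\ge11kU$. Using $F(T)\le2U|T|$, we get
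$$M_t=d_t+F(T)-F(Y)+h_t(Y\setminus T)\le d_t+2kU+U\le2d_t.$$
The total $\Delta_t(G)$ is either $0$ or $M_t$, so (6) holds in this case too.

Lemma 5.2 also gives $\bar h(T)=\bar h(Y)-\bar h(Y\setminus T)\le\theta$. Let $\Lambda=\bar\Delta(G)$. Averaging (6),
$$\bar\Delta(G\setminus Y)\le2\theta,\qquad\Lambda\ge F(T)-3\theta\ge16k\theta.$$
The last step holds because $19k\theta=0.057U<U/16$. Thus every coordinate of $\bar\Delta$ outside $Y$ is at most $\Lambda/(8k)$. Since $|Y|\le k$, some coordinate in $Y\setminus T$ is at least $7\Lambda/(8k)$.

In ordering $t$, the thresholds used by Next are spaced $\Delta_t(G)/(4k)$ apart. The credit an element $q$ receives from this ordering therefore differs from $\Delta_{t,q}/N$ by at most $\Delta_t(G)/(4kN)$. Its total credit is within $\Lambda/(4k)$ of $\bar\Delta_q$. So some element of $Y\setminus T$ has credit at least $5\Lambda/(8k)$, while every element outside $Y$ has credit at most $3\Lambda/(8k)$. ∎

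### 6.2 Progress in One Phase

**Procedure Grow$(p)$.** Set $T=\mathrm{cl}(p)$, and return nothing if $|T|>k$. Otherwise repeat:

1. Let $q=\mathrm{Next}(T)$.
2. If there is no such $q$, or if $|\mathrm{cl}(T+q)|>k$, return $T$.
3. Replace $T$ by $\mathrm{cl}(T+q)$.

Grow calls Next at most $k$ times.

**Lemma 6.2 (Halving).** *If $X$ is a target for an unsuccessful phase, then the phase reduces $W(X)$ by a factor of at least two.*

*Proof.* Let $W$ be the initial value of $W(X)$. By Lemma 5.2(3) for the first call of Certify, the second call has $m\le\kappa+W/4$. Let $U<4W$ be the scale given by Lemma 4.2 for the second call, and let $Y=\mathrm{cl}(X)$.

Take any $p\in X$ with $w_p-\kappa>W/2$. Then $p\in G$ and $w_p-m>W/4>U/16$, so Grow$(p)$ runs at scale $U$. Its initial set lies in $Y$.

As long as $T\subseteq Y$ and $F(T)\ge U/16$, Lemma 6.1 shows that Grow moves to a strictly larger subset of $Y$. It cannot stop at such a step, because $Y$ is closed and $|Y|\le k$. Since $F(Y)<U/16$, it reaches a closed set $T'\ni p$ with $F(T')<U/16$. Then
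$$f(T')<m+U/16<\kappa+W/2.$$
The returned set contains $T'$, so offering it makes $w_p\le f(T')$. ∎

## 7 Putting It All Together

### 7.1 Cost of a Phase

**Lemma 7.1.** *A phase has depth $O(k^5\log n)$, makes $O(nk^7\log^2n)$ queries, and runs in strongly polynomial time.*

*Proof.* Steps 1 and 4 of Certify make $O(n)$ queries. There are $O(n\log n)$ scales, and consecutive scales differ by a factor of at least two.

*Arcs.* For fixed $q$, the sets $R_q$ at the different scales are nested by Lemma 3.2, so they take at most $k$ values. Compute them at the two extreme scales, and recursively bisect each interval of scales whose endpoints give different sets. This takes $O(k\log n)$ calls to Min, in $O(\log n)$ parallel stages.

*Certificates.* If $q\in H$ at scale $U$, then $u_q/2\le U<4nu_q/\epsilon_0$. Each of the at most $k$ values of $u_q$ permits $O(\log n)$ scales. Hence the sum of $|H|$ over all scales is $O(nk\log n)$. The fine run has $O(k^5\log n)$ iterations and the coarse run has $O(k^4\log n)$. Together they make $O(nk^6\log^2n)$ queries.

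*Growing and offering.* Each $p$ starts Grow at no more than four scales, since this requires $w_p-m\le U<16(w_p-m)$. Each execution makes $O(k\cdot Nk\log n)=O(k^7\log^2n)$ queries in $O(k\log n)$ rounds. Offering its result takes at most $k$ parallel calls to Min.

Summing gives the depth and query bounds. The other steps use polynomially many arithmetic operations and comparisons. For rational inputs, each weight $z_q$ is a product of polynomially many numbers of polynomial bit length. Only sets and oracle values pass from one phase to the next. ∎

### 7.2 Proof of Theorem 1.1

Run $4k^2+1$ phases. The cost follows from Lemma 7.1. Suppose that all phases are unsuccessful.

Let $W_j>0$ be the value of $W(K)$ at the start of phase $j$, and let $q_j\in K$ attain it. By Lemma 6.2, $W_{j+1}\le W_j/2$. Let $P_j$ be the set $R_{q_j}$ at the scale given by Lemma 4.2 in the first call of that phase. Lemma 5.2(1), (3) and (2) give
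$$q_j\in P_j\subseteq K,\qquad f(P_j)\le\kappa+5W_j,\qquad f(S)\ge\kappa+W_j\ \text{ whenever }q_j\in S\subseteq P_j.\tag{7}$$

Among the $k^2+1$ phases $1,5,\dots,4k^2+1$, some $k+1$ share the same element $q_j=q$. Renumber these phases $0,\dots,k$ in order, so that $W_{i+1}\le W_i/16$. Define
$$Q_i=P_i\cap P_{i+1}\cap\dots\cap P_k.$$
Every subset of $K$ has value at least $\kappa$. Submodularity therefore gives
$$f(Q_i)-\kappa\le(f(P_i)-\kappa)+(f(Q_{i+1})-\kappa)\qquad(i<k).$$
Unrolling this and using (7), we obtain
$$W_i\le f(Q_i)-\kappa\le5\sum_{l\ge i}W_l<6W_i.$$
These ranges are disjoint for different $i$. So $Q_0\subsetneq Q_1\subsetneq\dots\subsetneq Q_k\subseteq K$ and $q\in Q_0$. This forces $|K|\ge k+1$, a contradiction. ∎

### 7.3 Proof of Theorem 1.2

Now $K$ is a global minimizer. Put $c=1000k$ and $\ell=\lceil\log_2(4c)\rceil$, and run $k\ell$ phases. The cost again follows from Lemma 7.1. Suppose that all phases are unsuccessful. For $q\in K$, define
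$$\phi_q(r)=\min\{f(S)-\kappa:\ q\in S\subseteq K,\ |S|\le r\}.$$
We prove by induction on $r\le k$ that, after $(r-1)\ell$ phases,
$$w_q-\kappa\le c\,\phi_q(r)\qquad\text{for all }q\in K.\tag{8}$$
The case $r=1$ holds by initialization.

For $r>1$, fix $p\in K$ and let $X$ attain $\phi=\phi_p(r)$. Consider the $\ell$ phases that follow the first $(r-2)\ell$, and suppose that $w_p-\kappa>c\phi$ at their end. Then $X$ is a target for each of them.

Let $q\in X$ attain $W(X)$ at the start of these phases. By induction, that value is at most $c\,\phi_q(r-1)$. By Lemma 6.2, at their end,
$$0\le\phi<W(X)\le\phi_q(r-1)/4.$$
Since $f(B_q\cup X)\ge\kappa$, submodularity gives
$$f(B_q\cap X)-\kappa\le(w_q-\kappa)+\phi<\phi_q(r-1).$$
Hence $|B_q\cap X|\ge r\ge|X|$, so $X\subseteq B_q$. By (2), $w_p-\kappa\le\phi$, contrary to our supposition. This proves (8).

Since $\phi_q(k)=0$, the case $r=k$ gives $w_q\le\kappa$. This contradicts the assumption that all phases are unsuccessful. ∎

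### 7.4 Proof of Corollary 1.3

For (a), apply Theorem 1.1 to the submodular functions $S\mapsto f(A\cup S)$ on $V\setminus A$ and $S\mapsto f(A\setminus S)$ on $A$, capping the sparsity at the size of the ground set. Let $X\subseteq V$ be the better of the two resulting sets. If $|S\triangle A|\le k$, then
$$2f(X)\le f(A\cup S)+f(A\cap S)\le f(A)+f(S).$$

For (b), let $S^*$ be a minimizer within distance $k$ of $A$, with value $f^*$. The function $f_\lambda(S)=f(S)+\lambda|S\triangle A|$ is submodular. We maintain $f_\lambda(X)\le f^*+2\lambda k$, starting from $X=A$ and $\lambda=|f|/k$.

After halving $\lambda$, we have $f_\lambda(X)\le f^*+4\lambda k$. Any set satisfying this bound is within distance $4k$ of $A$, and so within distance $5k$ of $S^*$. Also $f_\lambda(S^*)\le f^*+\lambda k$. Apply (a) twice to $f_\lambda$, each time centered at the current set. The bound falls to $f^*+\frac52\lambda k$ and then to $f^*+\frac74\lambda k$, which restores the invariant. Stop when $2\lambda k\le\epsilon$. ∎

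## References

[ALS20] B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020.

[CGJS22] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS 2022.

[CLSW17] D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC 2017.

[CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[DVZ21] D. Dadush, L. A. Végh, G. Zambelli. Geometric rescaling algorithms for submodular function minimization. *Mathematics of Operations Research* 46, 2021.

[EN26] A. Ene, H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[GJS23] A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. FOCS 2023. arXiv:2309.16632.

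[IFF01] S. Iwata, L. Fleischer, S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM* 48, 2001.

[LSW15] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.

[MS11] D. Marx, I. Schlotter. Stable assignment with couples: Parameterized complexity and local search. *Discrete Optimization* 8, 2011.

[O09] J. B. Orlin. A faster strongly polynomial time algorithm for submodular function minimization. *Mathematical Programming* 118, 2009.

[Q25] K. Quanrud. Approximating directed connectivity in almost-linear time. arXiv:2512.00176, 2025.
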